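# A Classification of the Parameterizations in Which the ML-EM Algorithm Converges Monotonically in Norm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hero and Fessler showed that the logarithms of the ML-EM images in emission tomography eventually converge monotonically in a weighted Euclidean norm. We ask in which parameterizations the onset of monotone convergence can be made independent of the scanner, when the norm may be chosen freely for each scanner and data set. For six or more pixels we show that, up to scale, exactly two analytic pixelwise parameterizations have this property: the image itself and its signed root deviance from the ML estimate. Only the second works from every initial image. The logarithm and the square root both fail, whatever norms are used. For the norm of Hero and Fessler we then find the sharp order of the radius of monotone convergence. With $\rho$ the root convergence factor, it is $(1-\rho)^{1/2}$ for the logarithm and $(1-\rho)^{1/4}$ for the cube root.

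## I. INTRODUCTION

The maximum-likelihood expectation-maximization (ML-EM) algorithm [5] is a standard method of image reconstruction in positron emission tomography (PET) [12, 14]. Each iteration increases the likelihood, but it need not bring the image closer to the ML estimate in a given norm. Hero and Fessler [9, 10] proposed searching over parameterizations and norms to recover this stronger property. For a linear Gaussian model they found a norm which decreases from every starting point, whatever the channel between the complete and incomplete data. For PET their criterion did not apply to the image itself. They passed to its logarithm and proved monotone convergence in the final iterations, whose onset depends on the scanner. This raises the question of whether some other parameterization, or some other norm, removes that dependence.

Later work has mostly studied quantities which do not distinguish between parameterizations. These include exact asymptotic rates [6], the spectrum of the linearized iteration [16], and divergence bounds obtained from mirror descent [2, 11]. The closest result to our question is classical: the Kullback–Leibler divergence from the ML estimate to the current image decreases at every iteration [3, 4, 15]. That divergence is a weighted sum of squared deviance residuals, so it supplies one parameterization with a globally monotone norm. We know of no earlier result which decides whether there are others.

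In this paper we determine all the analytic parameterizations that act pixel by pixel and have a scanner-independent onset. There is exactly one besides the deviance, and it is the untransformed image, equipped with a polyhedral norm adapted to the scanner. It works locally but not globally. Excluding the remaining parameterizations requires ruling out every norm, including nonsmooth norms chosen with full knowledge of the problem. We show that, for nearly singular scanners, a monotone norm must in the limit be constant along two vector fields. The Chow–Rashevskii theorem [1] forces these fields to span an integrable plane field, and the integrability condition can be solved.

We give two applications. The first is the sharp size of the region of monotone convergence for the norm of [9]. The second concerns scanners with no background counts. There, count preservation allows a modified norm on the log images to decrease from the first iterate onward.

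## II. TWO ADMISSIBLE PARAMETERIZATIONS

Let $Y_1,\dots,Y_m$ be independent Poisson counts with means $\mu_d(\theta)=\sum_{b=1}^pP_{d|b}\theta_b+r_d$. Here $P_{d|b}\ge0$, and $r_d\ge0$ is a known background as in [8]. The PET model of [9] is the *background-free* case $r=0$. With $P_b=\sum_dP_{d|b}$, the ML-EM algorithm is

$$
\theta_b^{i+1}=\frac{\theta^i_b}{P_b}\sum_d\frac{P_{d|b}Y_d}{\mu_d(\theta^i)},\qquad i=0,1,\dots \tag{1}
$$

We allow real $Y_d$ and do not normalize $P$. A problem $(P,r,Y)$ is *regular* if $P$ has full column rank and the data $Y$, the ML estimate $\hat\theta$ and the means $\mu(\hat\theta)$ are strictly positive.

Products and functions of vectors are taken entrywise, and a dot denotes the Euclidean inner product. Put $u=\theta/\hat\theta$, $v=u-\mathbf 1$, $S=\sum_bP_b\hat\theta_b$, and

$$
w_b=P_b\hat\theta_b/S,\qquad y_d=Y_d/S,\qquad K_{db}=P_{d|b}\hat\theta_b/\mu_d(\hat\theta).
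$$

We call the probability vector $w$ the *weights*. By the likelihood equations,

$$
y>0,\qquad K\ge0,\qquad K\mathbf 1\le\mathbf 1,\qquad \sum_dy_dK_{db}=w_b. \tag{2}
$$

Give images the inner product $\langle v,v'\rangle=\sum_b w_bv_bv_b'$. Its norm $\|\cdot\|_w$ is, up to scale, the one used in [9]. Give detector vectors the analogous norm $\|\cdot\|_y$, and let $K^*$ be the adjoint of $K$. Then $K^*\mathbf 1=\mathbf 1$, and (1) becomes

$$
u^{i+1}=Tu^i,\qquad Tu=u\,K^*(1/\nu),\qquad \nu=\mathbf 1+Kv. \tag{3}
$$

For a regular problem the eigenvalues of $H=K^*K$ lie in $(0,1]$. The root convergence factor is $\rho=1-\lambda_{\min}(H)$.

We call any pair $(y,K)$ satisfying (2) a *channel*. A channel with injective $K$ comes from a regular problem with any prescribed $\hat\theta>0$: take $P_{d|b}=y_dK_{db}/\hat\theta_b$, $r=y(\mathbf 1-K\mathbf 1)$ and $Y=y$.

**Definition 1.** *A parameterization is a real-analytic function $g(t,a)$ on $(0,\infty)^2$ with $g(a,a)=0$ and $\partial g/\partial t>0$. Write $\Delta^i=g(\theta^i,\hat\theta)\in\mathbb R^p$.*

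*We call $g$ uniformly admissible if for each $\hat\theta>0$ and each $w$ there are an integer $M\ge0$ and an open neighborhood $U$ of $\hat\theta$ with the following property. Every regular problem with this estimate and these weights has a norm for which*

$$
\|\Delta^{i+1}\|\le\|\Delta^i\|\qquad\text{for all } i\ge M \text{ and all }\theta^0\in U. \tag{4}
$$

*We call $g$ globally admissible if one can always take $U=(0,\infty)^p$.*

The norm in (4) may depend on $P$, $r$ and $Y$ in any way. Define

$$
\phi(u)=u-1-\ln u,\qquad \sigma(u)=\operatorname{sgn}(u-1)\sqrt{2\phi(u)} .
$$

The *signed root deviance* $\sigma$ is analytic, with $\sigma'>0$ and

$$
\sigma(1+v)=v-\tfrac13v^2+\tfrac7{36}v^3+\cdots. \tag{5}
$$

Put $\Phi(u)=\langle\phi(u),\mathbf 1\rangle=\frac12\|\sigma(u)\|_w^2$ and $G(u)=\sum_dy_d\phi(\nu_d)$. For a regular problem, $G$ is convex and vanishes only at $u=\mathbf 1$.

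Our first theorem restates the inequality of [3, 4, 15]. We include the short proof to cover the background.

**Theorem 1.** *For every regular problem and every $u>0$,*

$$
\Phi(Tu)\le\Phi(u)-G(u). \tag{6}
$$

*Hence $g(t,a)=\sigma(t/a)$ is globally admissible, with $M=0$ and the norm $\|\cdot\|_w$.*

*Proof of Theorem 1:* Set $u_0=1$ and $K_{d0}=1-\sum_{b\ge1}K_{db}$. Apply Jensen's inequality to (3) and add the nonnegative terms with $b=0$:

$$
\Phi(Tu)\le\sum_dy_d\sum_{b\ge0}K_{db}\,\phi(u_b/\nu_d)=\sum_dy_d\Big[\sum_{b\ge1}K_{db}\phi(u_b)-\phi(\nu_d)\Big].
$$

By (2), the right side is $\Phi(u)-G(u)$. $\square$

The second admissible parameterization is the image itself. Let $e_1,\dots,e_p$ be an eigenbasis of $H$, orthonormal for $\langle\cdot,\cdot\rangle$. Define

$$
\|v\|_*=\sum_k|\langle v,e_k\rangle|,\qquad C_w=2\sqrt{p/w_{\min}} .
$$

Note that $\|v\|_w\le\|v\|_*\le\sqrt p\,\|v\|_w$.

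**Theorem 2.** *For every regular problem, if $\|v\|_*<1/C_w$ then*

$$
\|Tu-\mathbf 1\|_*\le\big[1-(1-\rho)(1-C_w\|v\|_*)\big]\,\|v\|_* .
$$

*Hence $g(t,a)=t-a$ is uniformly admissible, with $M=0$ and $U=\{\theta:\|v\|_w<\sqrt{w_{\min}}/(2p)\}$.*

*Proof of Theorem 2:* Since $1/\nu=\mathbf 1-Kv+(Kv)^2/\nu$,

$$
Tu-\mathbf 1=(I-H)v-v\,Hv+R,\qquad R=u\,K^*\big((Kv)^2/\nu\big)\ge0 .
$$

The first term has norm exactly $\|v\|_*-\|Hv\|_*$. The second satisfies $\|v\,Hv\|_w\le w_{\min}^{-1/2}\|v\|_w\|Hv\|_w$. The same bound holds for $R$, because $Ku\le\nu$ gives

$$
w_{\min}^{1/2}\|R\|_w\le\langle R,\mathbf 1\rangle=\sum_dy_d\frac{(Ku)_d}{\nu_d}(Kv)_d^2\le\langle v,Hv\rangle .
$$

Therefore $\|Tu-\mathbf 1\|_*\le\|v\|_*-(1-C_w\|v\|_*)\|Hv\|_*$. Finally, $\|Hv\|_*\ge(1-\rho)\|v\|_*$. The ball $\|v\|_*<1/C_w$ is thus invariant, and it contains $U$. $\square$

## III. CLASSIFICATION OF THE ADMISSIBLE PARAMETERIZATIONS

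**Theorem 3.** *Assume $p\ge6$, and let $g$ be a parameterization.*

1. *$g$ is uniformly admissible if and only if $g(t,a)=c(a)(t-a)$ or $g(t,a)=c(a)\,\sigma(t/a)$, for a positive function $c$.*
2. *$g$ is globally admissible if and only if $g(t,a)=c(a)\,\sigma(t/a)$.*
3. *Both assertions remain true if Definition 1 is restricted to background-free problems and to $M=0$.*

The factors $c(\hat\theta_b)$ can be absorbed into the norm, so sufficiency follows from Theorems 1 and 2. The rest of this section proves necessity.

### III.a: Limits of Monotone Norms

In Sections III.a–III.c we assume that $g$ is uniformly admissible. We put $\kappa=1/2$, except that for Assertion 3 we put $\kappa=1$ and $M=0$. With the latter choice every channel used below is background-free.

Fix $a>0$ and take $\hat\theta=a\mathbf 1$. Write $g(u)$ for the multiple of $g(au,a)$ with $g'(1)=1$, and regard $U$ as a neighborhood of $u=\mathbf 1$.

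Admissibility passes to any number $q<p$ of pixels. Indeed, give each of the other pixels a fixed weight and a background-free detector of its own, start it at $u_b=1$, and restrict the norm.

Fix weights $w$ on $q$ pixels, with their $M$ and $U$. For a channel with map $T$, let $\mathcal N(T)$ be the set of seminorms $N$ on $\mathbb R^q$ which have maximum $1$ on the Euclidean unit sphere and satisfy

$$
N(g(T^{M+1}u))\le N(g(T^Mu)),\qquad u\in U. \tag{7}
$$

These seminorms are 1-Lipschitz. So if $T_n\to T$ locally uniformly and $N_n\in\mathcal N(T_n)$, then a subsequence of $N_n$ converges to a member of $\mathcal N(T)$.

Convex combinations of channel maps are channel maps: pool the detectors and rescale the $y_d$. The channel $(w,I)$ has the constant map $\mathbf 1$. Thus $(1-\epsilon)T+\epsilon\mathbf 1$ comes from a regular problem. Letting $\epsilon\to0$ shows that $\mathcal N(T)$ is nonempty for *every* channel.

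Let $F\subset\mathbb R^q$ be a subspace containing $\mathbf 1$. A channel is *of type $F$* if $K\mathbf 1=\kappa\mathbf 1$ and $K^*$ has range $F$. To construct one, choose positive vectors $a_d$ which span $F$ and sum to $\mathbf 1$, and put

$$
y_d=\langle a_d,\mathbf 1\rangle/\kappa,\qquad K_{db}=w_b(a_d)_b/y_d .
$$

A channel of type $F$ fixes every point of

$$
\Sigma_F=\{u>0:\langle f,u-\mathbf 1\rangle=0\text{ for all }f\in F\}.
$$

Recall that $\zeta$ belongs to the subdifferential $\partial N(x)$ exactly when $\zeta\cdot x'\le N(x')$ for all $x'$, with equality at $x'=x$.

**Lemma 1.** *Let $T$ be of type $F$, let $N\in\mathcal N(T)$, and let $u\in\Sigma_F\cap U$. Then $N(g(Tu'))\le N(g(u'))$ for all $u'$ near $u$. Moreover,*

$$
\text{some }\zeta\in\partial N(g(u))\text{ satisfies }\ \zeta\cdot\big(g'(u)\,u f\big)=0\ \text{ for all }f\in F. \tag{8}
$$

*Proof:* The derivative of $T$ at $u$ is $J\xi=\xi-u\,H\xi$. The operator $\xi\mapsto u\,H\xi$ has range $uF$ and is self-adjoint for the inner product $\langle\xi/u,\xi'\rangle$. Since $Ku=\kappa\mathbf 1$, the Cauchy–Schwarz inequality gives $\|K\xi\|_y^2\le\kappa\langle\xi/u,\xi\rangle$. Its eigenvalues therefore lie in $[0,\kappa]$, and $J^n$ converges to a projection $\Pi$ with kernel $uF$.

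If $\kappa=1/2$ then $J$ is invertible, so $T^M(U)$ contains a neighborhood of $u$. This is also true if $M=0$. The first assertion now follows from (7).

Let $W'(\xi)$ be the one-sided derivative of $N\circ g$ at $u$ in the direction $\xi$. It is continuous in $\xi$, and the first assertion gives $W'(J\xi)\le W'(\xi)$. Hence $W'(\Pi\xi)\le W'(\xi)$. Take any $\zeta_0\in\partial N(g(u))$ and define $\zeta$ by

$$
\zeta\cdot(g'(u)\xi)=\zeta_0\cdot(g'(u)\Pi\xi).
$$

This quantity is at most $W'(\Pi\xi)\le W'(\xi)$ for all $\xi$, so $\zeta$ is a subgradient. It vanishes for $\xi\in uF$. $\square$

**Lemma 2.** *If $\mathbf 1\in F_0\subset F_1$, a single nonzero seminorm satisfies (8) throughout $\Sigma_F\cap U$ for both $F=F_0$ and $F=F_1$.*

*Proof:* Let $T_j$ be of type $F_j$. Then $T_\epsilon=(1-\epsilon)T_0+\epsilon T_1$ is of type $F_1$. Let $N$ be a subsequential limit of $N_\epsilon\in\mathcal N(T_\epsilon)$ as $\epsilon\to0$. Since $N\in\mathcal N(T_0)$, Lemma 1 gives (8) for $F_0$. For $F_1$, take a limit of the bounded subgradients which Lemma 1 provides for $N_\epsilon$. $\square$

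### III.b: An Integrability Condition

We arrange six pixels in three pairs. Let $0\le\pi<1/2$ and $\bar\pi=1-\pi$. Describe a pair with $\pi u_1+\bar\pi u_2=1$ by $u_1=1+\bar\pi t$ and $u_2=1-\pi t$. With $z=g/g'$, put

$$
V(t)=u_1u_2,\qquad Z(t)=u_2z(u_1)-u_1z(u_2)=t+O(t^2). \tag{9}
$$

Define analytic functions $\psi$ and $\chi$ near $0$ by

$$
x\psi'(x)=Z(\psi(x)),\quad \psi(x)=x+O(x^2),\qquad \chi(x)=\frac{V(\psi(x))}{\psi'(x)} . \tag{10}
$$

Explicitly, $\psi$ is the inverse of $t\mapsto t\exp\int_0^t(1/Z(s)-1/s)\,ds$.

**Lemma 3.** *Assume $g(u)\not\equiv u-1$. For each $\pi\in(0,1/2)$, at least one of the following holds:*

- *(A) $\psi$ has at most two nonzero Taylor coefficients;*
- *(B) $\chi\equiv1$;*
- *(C) $x\chi(x)\equiv\psi(x)$.*

*Proof:* Suppose that (A) and (B) fail. Give pair $j$ the weights $(\omega_j\pi,\omega_j\bar\pi)$, where $\omega$ is one of the three permutations of $(\frac12,\frac14,\frac14)$. For $x\in\mathbb R^3$, let $u(x)\in\mathbb R^6$ be the image whose $j$-th pair has $t=\psi(x_j)$. Choose $\delta>0$ so that $\psi$ and $\chi$ are analytic and $\psi'>0$ on $(-\delta,\delta)$, and so that $u(x)\in U$ on $(-\delta,\delta)^3$ for all three $\omega$.

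*Step 1: A surface which meets each nearby ray twice.* By Lemma 6 (Appendix), we can choose $x^\circ\in(0,\delta/3)^3$ so that the cross product $c=\psi(x^\circ)\times\psi(2x^\circ)$ satisfies

$$
c_1c_2c_3(c_1+c_2+c_3)\ne0,\qquad c\cdot\big(x^\circ\psi'(sx^\circ)\big)\neq0\quad(s=1,2), \tag{11}
$$

and so that no entry of $\chi(x^\circ)\times\chi(2x^\circ)$ vanishes.

The surface $\mathcal S=\{x:c\cdot\psi(x)=0\}$ meets the ray through $x^\circ$ transversally at $x^\circ$ and $2x^\circ$. So near $x^\circ$ there are analytic functions $s_1,s_2$ with $s_l(x^\circ)=l$ and $s_l(x)x\in\mathcal S$. Define

$$
A_l(x)=c\,\chi(s_l(x)x),\qquad X_l=A_l/\omega,\qquad \eta=A_1\times A_2 .
$$

The field $\eta$ is homogeneous of degree zero and does not depend on $\omega$. On a small box $\mathcal O$ about $x^\circ$, none of its entries vanishes.

*Step 2: The seminorm is constant along $X_1$ and $X_2$.* Let $F_0$ consist of the vectors which are constant on each pair. Let $f$ equal $(c_j/\omega_j,0)$ on pair $j$, and let $F_1=F_0+\mathbb Rf$. Then $u(x)\in\Sigma_{F_0}$ always, and $u(x)\in\Sigma_{F_1}$ exactly when $x\in\mathcal S$.

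Take $N$ from Lemma 2, and put $\Gamma(x)=g(u(x))$ and $\Omega=N\circ\Gamma$. The function $\Omega$ is locally Lipschitz. If $\zeta\in\partial N(\Gamma(x))$, then $\Omega-\zeta\cdot\Gamma$ has a minimum at $x$. Hence any two-sided directional derivative of $\Omega$ at $x$ agrees with that of $\zeta\cdot\Gamma$.

On a single pair, with $u=(u_1,u_2)$, direct calculation gives

$$
Z(t)\frac{du}{dt}=z(u)-u\,[\pi z(u_1)+\bar\pi z(u_2)],\qquad V(t)\frac{du}{dt}=u\,[(1,0)-\pi u_1(1,1)].
$$

By (10), the first identity shows that $D\Gamma(x)x\in\Gamma(x)+g'(u)uF_0$. Property (8) for $F_0$ then gives $s\frac{d}{ds}\Omega(sx)=\Omega(sx)$ for almost every $s$ on each ray. Thus $\Omega$ is positively homogeneous of degree one.

The second identity shows that $D\Gamma(x)\,(c\chi(x)/\omega)\in g'(u)uF_1$. By (8) for $F_1$, we have $\nabla\Omega(x)\cdot(c\chi(x)/\omega)=0$ at every $x\in\mathcal S$ where $\Omega$ is differentiable. By homogeneity, both differentiability and the gradient are constant along rays. Rademacher's theorem therefore gives $X_l\cdot\nabla\Omega=0$ almost everywhere in $\mathcal O$. In local coordinates which straighten $X_l$, Fubini's theorem and continuity show that $\Omega$ is constant on every integral curve of $X_l$.

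*Step 3: The plane field spanned by $X_1,X_2$ is integrable.* Otherwise $X_1$, $X_2$ and their Lie bracket span $\mathbb R^3$ throughout some smaller box. The Chow–Rashevskii theorem [1] states that any two points of that box are then joined, within it, by finitely many arcs of integral curves of $X_1$ and $X_2$. So $\Omega$ is constant there, and by homogeneity it is zero.

The null space of $N$ then contains the image of the box under $\Gamma$, and hence its tangent vectors. On each pair these include $(\bar\pi g'(1+\bar\pi t),-\pi g'(1-\pi t))$ for an interval of $t$. If these vectors were all parallel, analyticity would give $g'(1+\bar\pi t)\equiv g'(1-\pi t)$. Since $\pi<\bar\pi$, comparing Taylor coefficients would make $g$ linear. So they span the plane of each pair, and $N=0$. This is a contradiction.

*Step 4: Solving the integrability condition.* The form $\alpha=\sum_j\omega_j\eta_j\,dx_j$ annihilates $X_1$ and $X_2$. By Step 3, $\alpha\wedge d\alpha=0$, that is,

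$$
\omega_1\omega_2(\eta_2\partial_3\eta_1-\eta_1\partial_3\eta_2)+\omega_2\omega_3(\eta_3\partial_1\eta_2-\eta_2\partial_1\eta_3)+\omega_3\omega_1(\eta_1\partial_2\eta_3-\eta_3\partial_2\eta_1)=0 .
$$

Our three choices of $\omega$ give linearly independent vectors $(\omega_1\omega_2,\omega_2\omega_3,\omega_3\omega_1)$, so each parenthesis vanishes. Thus $\eta_j/\eta_k$ depends only on $(x_j,x_k)$. This is a separability condition of Leontief's type [13].

It follows that $x_j\partial_j\ln|\eta_j/\eta_k|$ is the same for both $k\ne j$ and depends only on $x_j$. Being homogeneous of degree zero, it is a constant $\gamma_j$. Euler's relation for $\eta_j/\eta_k$ gives $\gamma_j=\gamma_k$. Hence $\eta$ is parallel to $(\beta_jx_j^\gamma)_j$, for one exponent $\gamma$ and nonzero constants $\beta_j$.

Put $h(x)=x^\gamma\chi(x)$. The identity $\eta\cdot A_1=0$ becomes

$$
\sum_j\beta_jc_jh(x_j)=0\qquad\text{on }\mathcal S\cap\mathcal O. \tag{12}
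$$

The gradient of the left side is normal to $\mathcal S$. So at each point of $\mathcal S$ near $x^\circ$, the three numbers $\beta_jh'(x_j)/\psi'(x_j)$ have a common value $\lambda$. By (11), any two of the $x_j$ are local coordinates on $\mathcal S$, so $\lambda$ is constant. By analyticity, $\beta_jh'=\lambda\psi'$ on $(0,\delta)$ for each $j$.

If $\lambda=0$ then $h$ is constant. Since $\chi(0)=1$, this forces $\gamma=0$ and (B), which we excluded. So $\lambda\neq0$, the $\beta_j$ are equal, and $h=(\lambda/\beta_1)\psi+h_0$ for a constant $h_0$. Now (12) gives $h_0\sum_jc_j=0$, so $h_0=0$ by (11). Letting $x\to0$ gives $\gamma=1$ and $\lambda=\beta_1$. This is (C). $\square$

**Corollary 1.** *The function $g(u)$ is $u-1$, $\ln u$ or $\sigma(u)$.*

*Proof:* Suppose $g$ is not linear. One alternative of Lemma 3 holds for infinitely many $\pi$, and by Lemma 7 (Appendix) it is not (A). By (9) and (10), the Taylor coefficients of $\psi$ and $\chi$ are polynomials in $\pi$. So (B) or (C) also holds at $\pi=0$.

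At $\pi=0$ we have $Z(t)=z(1+t)$ and $V(t)=1+t$. With $x=g(u)$, this gives $\psi(x)=u-1$ and $\chi(x)=ug'(u)$. Thus (B) reads $ug'=1$, and (C) reads $gg'=\phi'$. By analytic continuation, $g=\ln$ or $g=\sigma$. $\square$

### III.c: The Logarithm

The logarithm passes the preceding test, which uses only first derivatives of $T$. It fails at second order.

**Lemma 4.** *The function $g(u)$ is not $\ln u$.*

*Proof:* Suppose it is. Take three pixels of equal weight, $h=(1,2,-3)$ and $f=(5,-4,-1)$. Then $F=\operatorname{span}(\mathbf 1,f)=h^\perp$ and $h\cdot f^2=54$. Let $T$ be of type $F$ and let $N\in\mathcal N(T)$.

For small $t>0$, put $\tau(t)=\ln(\mathbf 1+th)$, and note that $h\cdot\tau(t)>0$. By (8), $N$ has a subgradient $k(t)h$ at $\tau(t)$. Thus

$$
k(t)\,h\cdot\tau(t')\le N(\tau(t'))=k(t')\,h\cdot\tau(t')
$$

for all small $t,t'>0$, and so $k(t)$ is a constant $k\ge0$. The vectors $\tau(t)$ span $\mathbb R^3$, because $h,h^2,h^3$ are independent. Since $N\neq0$, we have $k>0$. Also $N(x)\ge k|h\cdot x|$ for all $x$.

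Fix one $\tau=\tau(t)$ with $f\cdot\tau\ne0$. The operator $H$ is self-adjoint, has range $F$, and satisfies $H\mathbf 1=\kappa\mathbf 1$. Hence $H\tau=b_0\mathbf 1+b_1f$ with $b_1\ne0$. By (3),

$$
\ln T(e^{-s\tau})=-s\tau+\ln(\mathbf 1+\xi_s),\qquad \xi_s\in F,\quad \xi_s=sH\tau+O(s^2).
$$

Since $h\cdot\xi_s=0$ exactly,

$$
h\cdot\ln T(e^{-s\tau})=-s\,h\cdot\tau-27b_1^2s^2+O(s^3).
$$

For small $s>0$ it follows that $N(\ln T(e^{-s\tau}))>ks\,h\cdot\tau=N(-s\tau)$. This contradicts the first assertion of Lemma 1. $\square$

### III.d: The Untransformed Image

**Lemma 5.** *Consider the regular problem with $r=0$, $Y=P\mathbf 1$, $\hat\theta=\mathbf 1$ and*

$$
P=\begin{bmatrix}8&0&8&0\\0&8&8&0\\207&207&0&414\\0&0&318&636\end{bmatrix}.
$$

*No norm and no $M$ make $\|\theta^i-\mathbf 1\|$ nonincreasing for $i\ge M$ from every $\theta^0>0$.*

*Proof:* Suppose they exist. By continuity, the property extends to initial images with $\theta_2=0$ and the other entries positive. On these, (1) is the ML-EM algorithm for pixels $1,3,4$. It maps into the plane

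$$
\mathcal E=\Big\{\theta:\theta_2=0,\ \sum_bP_b\theta_b=\sum_dY_d\Big\}.
$$

At $\theta^\circ=(72,0,40,33)/35$ the ratios $Y_d/\mu_d$ are $\frac58,\frac74,\frac{70}{69},\frac{105}{106}$. Their inner products with columns $1,3,4$ of $P$ are $215$, $334$ and $1050$, which are the sums of those columns. So $\theta^\circ$ is the ML estimate of the three-pixel problem.

The operator $H$ of that problem has eigenvalues in $(0,1]$. By the equality case of Jensen's inequality, an eigenvector with eigenvalue $1$ is constant on the pixels seen by each detector, and hence constant. So the iteration restricted to $\mathcal E$ has a derivative at $\theta^\circ$ with eigenvalues in $(0,1)$.

Consequently every point of $\mathcal E$ near $\theta^\circ$ is an $M$-th iterate, and its orbit tends to $\theta^\circ$. Thus $\theta^\circ$ minimizes $\|\theta-\mathbf 1\|$ on $\mathcal E$ locally, and by convexity globally. With $e=(1,-1,0,0)$ we have $\mathbf 1+e\in\mathcal E$, so $\|\theta^\circ-\mathbf 1\|\le\|e\|$.

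The same argument with pixels $1$ and $2$ exchanged gives $\|\theta^{\circ\circ}-\mathbf 1\|\le\|e\|$ for $\theta^{\circ\circ}=(0,72,40,33)/35$. But $\theta^\circ-\theta^{\circ\circ}=\frac{72}{35}e$ and $\frac{72}{35}>2$. This contradicts the triangle inequality. $\square$

*Proof of Theorem 3:* Let $g$ be uniformly admissible. By Corollary 1 and Lemma 4, for each $a$ the function $g(\cdot,a)$ is a positive multiple of $t-a$ or of $\sigma(t/a)$. At $t=a$, the quantity $a\,\partial_t^2g/\partial_tg$ equals $0$ in the first case and $-2/3$ in the second. It is continuous in $a$, so the same case holds for all $a$. This proves Assertion 1.

Global admissibility implies uniform admissibility, and Lemma 5 excludes the linear case. This proves Assertion 2. The same arguments with $\kappa=1$ and $M=0$ prove Assertion 3. $\square$

The transformations considered in [9] do not depend on $\hat\theta$. For pixelwise transformations of that kind we obtain the following.

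**Corollary 2.** *For $p\ge6$, a parameterization $g(t,a)=\tau(t)-\tau(a)$ is uniformly admissible only if $\tau$ is affine. It is never globally admissible.*

*Proof:* If $\tau(t)-\tau(a)=c(a)\sigma(t/a)$, then $u\sigma''(u)/\sigma'(u)=t\tau''(t)/\tau'(t)$ for all $u,t>0$. By (5), both sides equal $-2/3$. Then $\sigma(u)=3(u^{1/3}-1)$, which is false because $\sigma(0^+)=-\infty$. $\square$

## IV. APPLICATIONS

### IV.a. The Size of the Region of Monotone Convergence

We now fix the norm $\|\cdot\|_w$ and take a parameterization $g(t/a)$ with $g'(1)=1$. Let $k+1$ be the order of the zero of $g-\sigma$ at $1$. By (5), $k=1$ for the logarithm and for every power $(u^\lambda-1)/\lambda$ with $\lambda\ne1/3$. For the cube root, $k=2$.

**Theorem 4.** *Assume $p\ge3$ and $g\ne\sigma$. There are constants $c,C>0$, depending only on $g$ and $w$, with the following properties.*

1. *For every regular problem with weights $w$, if $\|g(u^0)\|_w<c(1-\rho)^{1/(2k)}$ then $\|g(u^i)\|_w$ decreases monotonically to zero.*
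2. *For every $\rho<1$ close enough to $1$, some regular problem with weights $w$ and factor $\rho$ has an initial image with $\|g(u^0)\|_w\le C(1-\rho)^{1/(2k)}$ and $\|g(u^1)\|_w>\|g(u^0)\|_w$.*

*Proof of Theorem 4:* Write $W(u)=\frac12\|g(u)\|_w^2=\Phi(u)+\langle E(u),\mathbf 1\rangle$. Here $E=(g^2-\sigma^2)/2$ has a zero of exact order $k+2$ at $1$.

For $u$ near $\mathbf 1$ we have $G(u)\ge\frac14\|Kv\|_y^2$ and $\|Tu-u\|_w\le2\|Kv\|_y\le2\|v\|_w$, uniformly over channels. Therefore (6) gives

$$
W(Tu)-W(u)\le-\tfrac14\|Kv\|_y^2+C_1\|v\|_w^{k+1}\|Kv\|_y .
$$

Now $\|Kv\|_y\ge\sqrt{1-\rho}\,\|v\|_w$. So the right side is at most $-\frac18(1-\rho)\|v\|_w^2$ once $\|v\|_w^k\le\sqrt{1-\rho}/(8C_1)$. When $\|g(u)\|_w$ is small it is comparable to $\|v\|_w$, and Assertion 1 follows.

For Assertion 2, take the one-detector map $T_0u=u/(1+\frac12\langle v,\mathbf 1\rangle)$. The map $T=\rho T_0+(1-\rho)\mathbf 1$ comes from a regular problem with factor $\rho$. Choose a pixel $b$ with $w_b<1/2$, and let $h$ be its indicator minus $w_b\mathbf 1$. Then $\langle h,\mathbf 1\rangle=0$ and $\langle h^{k+1},\mathbf 1\rangle\ne0$. For $u=\mathbf 1+th$,

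$$
D:=\frac{d}{ds}W((1+s)u)\Big|_{s=0}=\langle E'(u),u\rangle=D_0t^{k+1}+O(t^{k+2}),\qquad D_0\neq0 .
$$

Start from $u^0=(1+s)u$ with $s=-\epsilon D$, for a small fixed $\epsilon>0$. Since $T_0u^0=\frac{1+s}{1+s/2}u$,

$$
W(Tu^0)-W(u^0)=-\tfrac12sD+O(s^2)+O((1-\rho)t^2)\ge c_2t^{2k+2}-C_2(1-\rho)t^2
$$

for small $t$, where $c_2>0$. This is positive when $t$ is a large enough multiple of $(1-\rho)^{1/(2k)}$. $\square$

### IV.b. Background-Free Problems After the First Iteration

When $r=0$, every iterate with $i\ge1$ satisfies $\langle u^i,\mathbf 1\rangle=1$. The log images then lie on a curved surface, on which $\Phi(u)=-\langle\ln u,\mathbf 1\rangle$ is a *linear* function of $\ln u$. A norm can take advantage of this.

**Theorem 5.** *For every regular background-free problem there is a $\Lambda>0$ with the following property. From every $\theta^0>0$, the errors $\ln\theta^i-\ln\hat\theta$, $i\ge1$, converge monotonically to zero in the norm*

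$$
\|\tau\|=\|\tau\|_w+\Lambda\,|\langle\tau,\mathbf 1\rangle| .
$$

*Proof of Theorem 5:* Let $\langle u,\mathbf 1\rangle=1$. By (6), one iteration reduces the second term by at least $\Lambda G(u)$. In a neighborhood of $\mathbf 1$ the first term also decreases, by Theorem 4. Outside that neighborhood, convexity gives $G\ge G_0>0$. There, (3) and the inequality $|\ln\nu|\le1+\phi(\nu)$ give

$$
\|\ln Tu-\ln u\|_w\le\max_d|\ln\nu_d|\le\big(G_0^{-1}+y_{\min}^{-1}\big)G(u).
$$

Any $\Lambda>G_0^{-1}+y_{\min}^{-1}$ therefore gives monotonicity. Finally, (6) implies $G(u^i)\to0$, and hence $u^i\to\mathbf 1$. $\square$

With this norm, the final iterations of [9] begin at $i=1$. The theorem also shows that the condition $M=0$ cannot be dropped from Assertion 3 of Theorem 3. By Assertion 1, no fixed number of initial iterations rescues the logarithm once background counts are allowed.

## V. CONCLUSION

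We have classified the analytic pixelwise parameterizations in which ML-EM converges monotonically in norm with an onset independent of the scanner. The signed root deviance does so from every initial image, and the image itself does so on a fixed neighborhood of the ML estimate. No other parameterization does so, even with norms tailored to each problem.

The classification assumes a strictly positive estimate and at least six pixels. It does not cover transformations which mix pixels, or background-free problems with $M\ge1$. Apart from Lemma 5, the excluding scanners are obtained by compactness, so we have no explicit bound on how ill-conditioned they must be.

## APPENDICES

### A. Choice of the Base Point

**Lemma 6.** *If (A) and (B) of Lemma 3 fail, then almost every $x^\circ\in(0,\delta/3)^3$ has the properties required in Step 1.*

*Proof:* Each requirement is the nonvanishing of a determinant $\det[h_l(x^\circ_j)]$ of order two or three. If the analytic functions $h_l$ are linearly independent, such a determinant is not identically zero, so it vanishes only on a null set.

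Fix $s\in\{1,2\}$. A linear relation among $\psi(x)$, $\psi(2x)$ and $x\psi'(sx)$ gives $b_0+b_12^n+b_2ns^{n-1}=0$ for every $n$ at which $\psi$ has a nonzero coefficient. There are at least three such $n$. After division by $2^n$ when $s=2$, the left side is affine, strictly convex or strictly concave in $n$. So the relation is trivial.

Since $\psi(0)=0$, the functions $1$, $\psi(x)$ and $\psi(2x)$ are independent as well. Finally, $\chi(x)$ and $\chi(2x)$ are independent because $\chi(0)=1$ and $\chi$ is not constant. $\square$

### B. Exclusion of Two-Term Series

**Lemma 7.** *If $g(u)\not\equiv u-1$, then (A) holds for only finitely many $\pi$.*

*Proof:* Write $z(1+v)=\sum_{l\ge1}z_lv^l$, with $z_1=1$. Since $g$ is not linear, there is a least $n\ge2$ with $z_n\ne0$. Put $\beta=\pi\bar\pi$ and $d_l=\bar\pi^l-(-\pi)^l$. By (9), the Taylor coefficients of $Z$ are

$$
Z_l=z_ld_l-\beta z_{l-1}d_{l-2},\qquad l\ge2. \tag{13}
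$$

Suppose (A) holds for infinitely many $\pi$. The coefficients of $\psi$ are polynomials in $\pi$, so at most one of them beyond the first is not identically zero. The value $\pi=0$ identifies its index as $n$. Thus $\psi(x)=x+\lambda x^n$ for all $\pi$, with $\lambda=\lambda(\pi)$. By (10),

$$
Z(t)=t+(n-1)\lambda\,[\psi^{-1}(t)]^n .
$$

If $n\ge3$, this gives $Z_{n+1}\equiv0$. Setting $\pi=0$ in (13) gives $z_{n+1}=0$. Then $\beta z_nd_{n-1}\equiv0$, which is false.

If $n=2$, it gives $Z(t)=t+\lambda t^2-2\lambda^2t^3+5\lambda^3t^4+\cdots$, with $\lambda=z_2d_2$. We have $d_2^2=1-4\beta$, $d_3=1-3\beta$ and $d_4=d_2(1-2\beta)$. So (13) yields the following identities in $\beta$:

$$
z_3(1-3\beta)-\beta z_2=-2z_2^2(1-4\beta),\qquad z_4(1-2\beta)-\beta z_3=5z_2^3(1-4\beta).
$$

The first gives $z_3=-2z_2^2$ and $z_2=-1/2$, so $z_3=-1/2$. The second gives $z_4=5z_2^3$ and $z_3=10z_2^3=-5/4$. This is a contradiction. $\square$
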